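\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\var}{Var}
\newcommand{\svar}{\widehat{\var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Asymptotically Optimal Own-Payoff Bounds\\ for Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many regret bounds measure the difficulty of competing with an action by a statistic of
that action's own payoffs, such as their variance, their path length, or the error made in
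predicting them. We determine the smallest bound of this kind for $n$ rounds, $N$ actions
and payoffs in $[0,1]$, in the regime $1\ll\ln N\ll n$. Among all bounds that depend
continuously on the sliding-window statistics of the action's payoffs, the infimum of the
main terms is $\sqrt{2nv\ln N}$, where $v$ is defined by a martingale transport problem.
A single forecaster, which knows $n$ and is not claimed to be efficient, attains all valid
main terms at once. The quantity $v$ never exceeds the error of the best predictor based on
the action's past. It can vanish even when that error is positive and the payoffs are
pairwise independent.

We add two nonasymptotic results. First, an explicit forecaster earns the
empirical-likelihood lower confidence bound of every action, less one unit of payoff. For
payoffs with boundedly many values, this is the best guarantee that ignores their order, up
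to an additive constant and a factor polynomial in $n$ in the number of actions. Second,
for payoffs in a finite set and any cost computed by a finite automaton, a linear program
decides between two cases. Either the regret to every action of cost $F$ can be made
$O(\sqrt{F\Lambda}+\Lambda)$, with $\Lambda=\ln(N(1+F))$, or two actions of cost zero
already force a regret of order $\sqrt n$.
\end{abstract}

\section{Introduction}

In prediction with expert advice, a forecaster repeatedly spreads a unit of weight over $N$
actions and collects the weighted average of their payoffs \citep{LW94,FS97}. Its regret to
an action is the amount by which it trails that action after $n$ rounds. For payoffs in
$[0,1]$ the worst-case regret is asymptotically $\sqrt{(n/2)\ln N}$ \citep{CFHHSW97}, but
many actions are much easier to compete with than this suggests.

\citet{CMS07} asked what the tightest regret to a fixed action is, given the payoffs
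observed for that action. Reasoning from independent payoffs, they proposed the variance as
the relevant statistic, and they proved bounds in terms of the sum of squared payoffs.
Variance bounds followed \citep{HK10}. They were followed in turn by bounds in terms of path
length and of prediction error \citep{Chiang12,RS13,SL14,CLW21}, which can be far smaller.
Each of these results starts from a statistic and designs a forecaster for it. None says
whether another statistic would do better, or whether the list has an end.

In this paper we show that it has an end when the actions are numerous, and we identify
it. The idea is that a forecaster is hurt only by those differences between actions that it
cannot foresee. Couple several copies of a payoff process so that, in every round, they all
have the same conditional mean. We call such a coupling \emph{fair}. The largest variance
across the copies that a fair coupling can sustain is the \emph{idiosyncratic variance} $v$
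of the process. Our main result is that the optimal regret to an action is
$\sqrt{2nv\ln N}$ to first order, where $v$ is computed from the empirical statistics of
that action alone. The result concerns the regime $1\ll\ln N\ll n$ and bounds that are
continuous in these statistics. It makes no stochastic assumption on the payoffs.

For an i.i.d.\ process, independent copies are fair and $v$ is the variance. For a dependent
process they usually are not, because a surprise that separates two copies today makes one
of them a better bet tomorrow. To remain fair, the adversary must give part of each surprise
to all the actions, and that part causes no regret. This is why $v$ can be smaller than
the prediction error, and sometimes zero.

We also obtain finite-sample answers in two cases. When the order of the payoffs is ignored,
the right quantity is the empirical likelihood, and it is attained by a mixture of the
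\texttt{prod} forecasters of \citet{CMS07}. When the payoffs take finitely many values, we
find all the finite-state statistics that yield a regret bound independent of the horizon.

\section{An overview of the results}

At each round $t=1,\ldots,n$ the forecaster chooses a probability vector
$(p_{1,t},\ldots,p_{N,t})$ over $N\ge2$ actions, as a measurable function of the past
payoffs. It then observes $x_{1,t},\ldots,x_{N,t}\in[0,1]$ and earns
$\hx_t=\sum_kp_{k,t}x_{k,t}$. We write $\hX_n=\sum_{t\le n}\hx_t$ and
$X_{k,n}=\sum_{t\le n}x_{k,t}$.

An \emph{own-payoff bound} is an upper bound on $X_{k,n}-\hX_n$ that depends only on $n$,
$N$ and $x_{k,1},\ldots,x_{k,n}$, and that holds whatever the other actions do. The
second-order bounds of \citet{GSE14}, \citet{KE15} and \citet{FHPQW26} are of a different
type, since they involve the forecaster's rewards or the other actions' payoffs. Our
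optimality statements concern own-payoff bounds only.

\subsection{Bounds that ignore the order of the payoffs}

Let $\nu_{k,n}$ be the empirical distribution of $x_{k,1},\ldots,x_{k,n}$, and let
$V_{k,n}=\sum_{t\le n}(x_{k,t}-X_{k,n}/n)^2$. First-order bounds, bounds in terms of squared
payoffs, and variance bounds are all functions of $\nu_{k,n}$. The strongest of them, due to
\citet{CLW21}, is of order $\sqrt{V_{k,n}\ln(Nn)}+\ln(Nn)$ for all $k$ simultaneously.

For a distribution $\nu$ on $[0,1]$ and $\mu>0$, define
\begin{equation}\label{eq:K}
K(\nu,\mu)=\max_{0\le\beta\le1}\int\ln\Bigl(1-\beta+\beta\frac{x}{\mu}\Bigr)\,d\nu(x)~.
\end{equation}
This is the least Kullback--Leibler divergence from $\nu$ to a distribution on $[0,1]$ with
mean at most $\mu$ \citep{HT10}. It is the statistic behind empirical-likelihood confidence
bounds. Theorem~\ref{th:EL} gives a forecaster such that, for all $k$ and $n$,
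\[
n\,K\Bigl(\nu_{k,n},\frac{\hX_n+1}{n}\Bigr)\le\ln(7Nn^2)~.
\]
Theorem~\ref{th:ELlower} shows that this threshold is exact up to $O(d\ln(n+1))$ for every
empirical distribution with $d$ atoms. The closest earlier result of this form is the
relative-entropy bound of \citet{FS99}, which involves only mean payoffs and needs a target
value in advance.

\subsection{Bounds that use the order of the payoffs}

No bound is smallest among all functions of the payoff sequence, since a forecaster can
always be tailored to one particular sequence. As in the theory of universal prediction
\citep{FMG92}, we therefore describe a sequence by its sliding-window statistics.

Let $\cS$ be the set of laws of stationary processes $(U_t)_{t\ge1}$ with values in $[0,1]$.
With the weak topology, $\cS$ is compact and metrizable. The \emph{empirical law}
$P_{k,n}\in\cS$ of action $k$ is obtained by repeating $x_{k,1},\ldots,x_{k,n}$ periodically
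and starting at a uniformly random position. If $g$ is a function of $m$ consecutive
payoffs, then $\int g\,dP_{k,n}$ is the average of $g$ over the $n$ cyclic windows of
length $m$. We study the guarantees
\begin{equation}\label{eq:form}
\hX_n\ge X_{k,n}-b(P_{k,n})\sqrt{2n\ln N}-C\bigl(\sqrt n+\ln N\bigr)~,
\end{equation}
where $b:\cS\to[0,\infty)$ is continuous and $C$ depends only on $b$. The last term is
$o(\sqrt{n\ln N})$ when $1\ll\ln N\ll n$. Up to boundary terms, the mean, the variance, the
path length per round, and the average error of any continuous finite-memory predictor are
all continuous functions of $P_{k,n}$.

Theorems~\ref{th:upper} and~\ref{th:lower} are the main results. They show that one
forecaster satisfies~\eqref{eq:form} for every continuous $b>\sqrt v$, and that no
forecaster satisfies it if $b(P)<\sqrt{v(P)}$ for even one $P$.

General criteria for deciding whether a given adaptive bound is achievable were developed by
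\citet{FRS15,FRS18}. They do not single out a smallest bound. It is also known that analyses
of optimistic forecasters leave a negative variance term, which is useful in games
\citep{DFG21}. Recent work in that setting uses higher-order predictors \citep{LFO26,ALM26}.
Example~\ref{ex:code} below has $v=0$ although every predictor has positive error.

\subsection{Bounds that do not depend on the horizon}

The improvement for small payoffs gives a regret independent of $n$ when the action's payoffs
are all zero. The path-length bound does so when they are constant. In
Section~\ref{s:small} we ask which other statistics have this property.
Theorem~\ref{th:dichotomy} answers this for finitely many payoff values and statistics
computed by a finite automaton. The only obstruction is a nontrivial fair coupling of two
sequences on which the statistic vanishes. When there is none, an oracle inequality holds
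for all actions at once.

\section{A forecaster for order-free bounds}

The forecaster \texttt{prod}$(\eta)$ of \citet{CMS07} gives action $k$ the weight
$\prod_s(1+\eta x_{k,s})$. We mix these weights over all $\eta=\gamma/(1-\gamma)$, after
dividing each by the weight of a fictitious action with constant payoff $\mu$. Mixing over
learning rates is due to \citet{CV10} and \citet{KE15}. Normalizing through an implicit
equation is as in \citet{AB09}.

For $t\ge0$ and $\mu>0$, let
\[
w_{k,t}(\gamma,\mu)=\prod_{s=1}^t\frac{1-\gamma+\gamma x_{k,s}}{1-\gamma+\gamma\mu}~,
\qquad
\pi_{k,t}(\mu)=\frac1N\int_0^1\frac{\gamma\,w_{k,t}(\gamma,\mu)}{1-\gamma+\gamma\mu}\,d\gamma~.
\]
The function $\sum_k\pi_{k,t}$ is continuous and strictly decreasing, and it is at most
$1/\mu$ for $\mu\ge1$. By monotone convergence, its limit at $0$ is at least
$\int_0^1\gamma/(1-\gamma)\,d\gamma=\infty$. Hence it equals $1$ at a unique point $\mu_t$.
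The forecaster \texttt{prod-EL} plays $p_{k,t+1}=\pi_{k,t}(\mu_t)$. It has no parameters and
does not need to know $n$.

The next lemma uses the shrinking argument of \citet{BK99} for universal portfolios. The link
between such portfolios and $K$ was used for confidence sequences by \citet{OJ24}.

\begin{lemma}\label{lm:mix}
For $0<\mu\le1$ and $n\ge1$,
\[
\int_0^1w_{k,n}(\gamma,\mu)\,d\gamma\ge\frac{\mu}{7n}\,e^{nK(\nu_{k,n},\mu)}~.
\]
\end{lemma}

\begin{proof}
The map $\gamma\mapsto\beta=\gamma\mu/(1-\gamma+\gamma\mu)$ is a bijection of $[0,1]$. It
turns the factors of $w_{k,n}$ into $1-\beta+\beta x_{k,s}/\mu$. So
$w_{k,n}(\gamma^*,\mu)=e^{nK(\nu_{k,n},\mu)}$ for some $\gamma^*$.

Let $\delta=\mu/(2n)$ and replace $\gamma^*$ by $(1-\delta)\gamma^*+\delta z$, where
$z\in[0,1]$. Each numerator is multiplied by at least $1-\delta$. Each denominator is at
least $\mu$ and grows by at most $\delta$, so it is multiplied by at most $1+1/(2n)$. On an
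interval of length $\delta$, the integrand is therefore at least $1/(2\sqrt e)$ times its
maximum. We conclude by noting that $4\sqrt e<7$.
\end{proof}

\begin{theorem}\label{th:EL}
For all payoffs in $[0,1]$, all $n\ge1$ and all actions $k$, the reward of
\textup{\texttt{prod-EL}} satisfies
\[
n\,K\Bigl(\nu_{k,n},\frac{\hX_n+1}{n}\Bigr)\le\ln(7Nn^2)~.
\]
\end{theorem}

\begin{proof}
Let $M_t(\mu)=\frac1N\sum_k\int_0^1w_{k,t}(\gamma,\mu)\,d\gamma$ and
$\Psi_t(\mu)=t\mu+M_t(\mu)$. Then $\Psi_t'(\mu)=t\bigl(1-\sum_k\pi_{k,t}(\mu)\bigr)$, so
$\mu_t$ minimizes $\Psi_t$. From
\[
\frac{1-\gamma+\gamma x}{1-\gamma+\gamma\mu}=1+\frac{\gamma(x-\mu)}{1-\gamma+\gamma\mu}
\]
we obtain the identity
\[
\Psi_{t+1}(\mu)=\Psi_t(\mu)+\mu+\sum_k\pi_{k,t}(\mu)\,(x_{k,t+1}-\mu)~.
\]
Thus $\Psi_{t+1}(\mu_{t+1})\le\Psi_{t+1}(\mu_t)=\Psi_t(\mu_t)+\hx_{t+1}$. Since
$\Psi_0\equiv1$, this gives
\[
n\mu_n+M_n(\mu_n)\le n\bar\mu~,\qquad\text{where }\bar\mu=(\hX_n+1)/n~.
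\]
In particular $\mu_n\le\bar\mu$. As $M_n$ is decreasing, $M_n(\bar\mu)\le n\bar\mu$. If
$\bar\mu>1$, then $K(\nu_{k,n},\bar\mu)=0$. Otherwise Lemma~\ref{lm:mix} yields
$\bar\mu\,e^{nK(\nu_{k,n},\bar\mu)}/(7nN)\le n\bar\mu$, which is the claim.
\end{proof}

The variance bound is a second-order expansion of this inequality.

\begin{corollary}
For all $n$ and $k$, the reward of \textup{\texttt{prod-EL}} satisfies
\[
\hX_n\ge X_{k,n}-\sqrt{2V_{k,n}\ln(7Nn^2)}-\ln(7Nn^2)-1~.
\]
\end{corollary}

\begin{proof}
Let $\bar x=X_{k,n}/n$ and $\Delta=\bar x-\bar\mu$. We may assume $\Delta>0$. For
$0<\lambda<1$, the function $x\mapsto(1+\lambda(x-\bar x))/(1-\lambda\Delta)$ is affine,
increasing, positive at $0$ and equal to $1$ at $\bar\mu$. It is therefore one of the
functions appearing in~\eqref{eq:K}. Since $\ln(1+z)\ge z-z^2/(2(1-\lambda))$ for
$z\ge-\lambda$, Theorem~\ref{th:EL} gives
\[
\ln(7Nn^2)\ge n\lambda\Delta-\frac{\lambda^2V_{k,n}}{2(1-\lambda)}~.
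\]
With $1/\lambda=1+u$, this reads $n\Delta\le(1+u)\ln(7Nn^2)+V_{k,n}/(2u)$. It remains to
optimize over $u>0$.
\end{proof}

The following converse holds for each empirical distribution separately. It is informative
when $\ln N$ is large compared with $d\ln n$.

\begin{theorem}\label{th:ELlower}
Let $\nu$ be the empirical distribution of $n$ numbers in $[0,1]$ that take $d$ distinct
values. Let $0<\mu\le1$ satisfy $nK(\nu,\mu)\le\ln N-(d+1)\ln(n+1)$. Then for every
forecaster there are payoffs in $[0,1]$ such that $\nu_{k,n}=\nu$ for some $k$ and
$\hX_n\le n\mu+1$.
\end{theorem}

\begin{proof}
Let $\beta$ attain the maximum in~\eqref{eq:K}, and let $D(x)=1-\beta+\beta x/\mu$. This
function is positive on the atoms of $\nu$. The directional derivatives toward $\beta=0$ and
$\beta=1$ are nonpositive, which means that $\int d\nu/D\le1$ and $\int x\,d\nu/D\le\mu$.
Complete $\nu/D$ into a probability distribution $Q$ by adding mass at $0$. Then $Q$ has
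mean at most $\mu$, and $\mathrm{KL}(\nu\|Q)\le K(\nu,\mu)$.

Draw all payoffs independently from $Q$, so that $\E\hX_n\le n\mu$. By the method of types
\citep[Section 11.1]{CT06}, a given action has empirical distribution $\nu$ with probability
at least $(n+1)^{-d}e^{-n\mathrm{KL}(\nu\|Q)}\ge(n+1)/N$. Some action therefore has it with
probability at least $1-e^{-(n+1)}$. As $\hX_n\ge0$, the conditional expectation of $\hX_n$
given this event is at most $n\mu/(1-e^{-(n+1)})\le n\mu+1$.
\end{proof}

\section{The optimal own-payoff bound}

For $r\ge2$, the unbiased sample variance of $z_1,\ldots,z_r$ is
\[
\svar(z_1,\ldots,z_r)=\frac1{r-1}\sum_i(z_i-\bar z)^2=\frac1{r(r-1)}\sum_{i<j}(z_i-z_j)^2~.
\]
For an array $u\in[0,1]^{r\times L}$, we denote its $i$-th row by $u^i$, its entries by
$u^i_t$, and the sum of row $i$ by $S(u^i)$. A random array $U$ is \emph{fair} if
\[
\E\bigl[U^i_t-U^j_t\bigm|\text{the first $t-1$ columns of $U$}\bigr]=0
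\qquad\text{for all }i,j,t~.
\]
Martingale increments are orthogonal, so a fair array satisfies
\begin{equation}\label{eq:orth}
\E\,\svar\bigl(S(U^1),\ldots,S(U^r)\bigr)=\sum_{t=1}^L\E\,\svar(U^1_t,\ldots,U^r_t)~.
\end{equation}

Let $P^L$ be the law of the first $L$ coordinates under $P\in\cS$. The laws of the fair
arrays whose rows all have law $P^L$ form a weakly compact set. This set is nonempty, since
the rows may be identical. Let $L\,v_{r,L}(P)$ be the maximum of~\eqref{eq:orth} over it. The
\emph{idiosyncratic variance} of $P$ is
\[
v(P)=\inf_{r\ge2,\;L\ge1}v_{r,L}(P)~.
\]
When the process takes finitely many values, each $v_{r,L}(P)$ is the value of a finite
linear program.

\subsection{Known statistics}

We first pass to the dual program. Call $(\theta_{i,t})_{i\le r,\,t\le L}$ a \emph{transfer
rule} if each $\theta_{i,t}(u)$ is a continuous function of the first $t-1$ columns of $u$,
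and $\sum_i\theta_{i,t}=0$ for each $t$. A \emph{certificate of level} $\sigma>0$ consists of
$r$, $L$, a transfer rule, and continuous functions $G_1,\ldots,G_r$ on $[0,1]^L$ such that
\begin{equation}\label{eq:cert}
\svar\bigl(S(u^1),\ldots,S(u^r)\bigr)\le\sum_iG_i(u^i)+2\sum_{i,t}\theta_{i,t}(u)\,u^i_t
\qquad\text{for all }u\in[0,1]^{r\times L}~.
\end{equation}
We put $G=G_1+\cdots+G_r$ and say that the certificate \emph{covers} $P$ if
$\int G\,dP^L<L\sigma^2$. The set of laws it covers is open. The next lemma is an instance of
the duality between martingale transport and superhedging \citep{BHP13}.

\begin{lemma}\label{lm:dual}
We have $v(P)<\sigma^2$ if and only if some certificate of level $\sigma$ covers $P$. In
particular, $v$ is upper semicontinuous.
\end{lemma}

\begin{proof}
The last sum in~\eqref{eq:cert} has mean zero under a fair array. Hence a certificate that
covers $P$ shows that $v_{r,L}(P)<\sigma^2$.

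Conversely, choose $r$ and $L$ with $v_{r,L}(P)<\sigma^2$. Let $g(u)$ be the left-hand side
of~\eqref{eq:cert}, and let $\mathcal H$ be the linear space of functions
\[
h(u)=\sum_i\Bigl(G_i(u^i)-\int G_i\,dP^L\Bigr)+2\sum_{i,t}\theta_{i,t}(u)\,u^i_t~,
\]
where the $G_i$ are continuous and $\theta$ is a transfer rule. A probability measure $\Pi$
on $[0,1]^{r\times L}$ annihilates $\mathcal H$ exactly when it is the law of a fair array
with rows of law $P^L$. For any other $\Pi$ we have $\inf_h\int(g-h)\,d\Pi=-\infty$.

The integral $\int(g-h)\,d\Pi$ is affine and continuous in each of $h$ and $\Pi$, and $\Pi$
ranges over a compact convex set. By the minimax theorem \citep{Sion58},
\[
\inf_{h\in\mathcal H}\max_u\,\bigl(g(u)-h(u)\bigr)
=\max_\Pi\inf_{h\in\mathcal H}\int(g-h)\,d\Pi=L\,v_{r,L}(P)~.
\]
So $g\le h+c$ for some $h\in\mathcal H$ and some $c<L\sigma^2$. Absorbing the constants into
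$G_1$ gives the certificate.
\end{proof}

A certificate speaks only of $r$ sequences of length $L$. We now turn it into a forecaster
for any number of actions and rounds. The forecaster keeps exponential weights that are frozen
on blocks of $L$ rounds. They carry a second-order penalty, as in \citet{HK10} and
\citet{SL14}. Within a block, it applies the transfer rule to a virtual sample of $r$ actions.
The transfers and the penalty together pay for the variance term of exponential weighting.

\begin{lemma}\label{lm:block}
For every certificate of level $\sigma$ there are a constant $C$ and a forecaster, given $n$
and $N$, with the following property. For all payoffs in $[0,1]$ and every action $k$ such
that $P_{k,n}$ is covered,
\[
\hX_n\ge X_{k,n}-\sigma\sqrt{2n\ln N}-C\ln N~.
\]
\end{lemma}

\begin{proof}
All constants below depend only on the certificate. Let $\eta=\sqrt{2(\ln N)/n}\,/\sigma$.
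We may assume that $n\ge L$, $\eta\le1$ and $\eta r\max_{i,t}\|\theta_{i,t}\|_\infty\le1$.
Otherwise $n\le C\ln N$ for a suitable $C$, and every forecaster satisfies the bound.

Fix an offset $o\in\{0,\ldots,L-1\}$ and cut the rounds after $o$ into complete blocks of
length $L$. On the remaining rounds, of which there are fewer than $2L$, play the uniform
distribution. Let $y_{k,\ell}\in[0,1]^L$ be the payoffs of action $k$ in block $\ell$. At the
start of that block, form the probability vector
\[
w_k\propto\exp\Bigl(\sum_{\ell'<\ell}\bigl(\eta S(y_{k,\ell'})
-\tfrac{\eta^2}{2}G(y_{k,\ell'})\bigr)\Bigr)~.
\]
Let $J_1,\ldots,J_r$ be independent with law $w$, and let $U$ be the array with rows
$y_{J_i,\ell}$. In the $t$-th round of the block, give action $k$ the probability
\[
w_k+\eta\,\E\Bigl[\sum_i\theta_{i,t}(U)\,\mathbb I\{J_i=k\}\Bigr]~.
\]
This depends only on payoffs already seen. The corrections sum to zero over $k$, and the
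$k$-th one is at most $w_k$ in absolute value, so this is a probability vector.

Write $\E_w$ and $\var_w$ for the mean and variance of a function of $y_{J_1,\ell}$. The
reward collected in the block is $\E_wS+\eta\,\E\sum_{i,t}\theta_{i,t}(U)U^i_t$. The rows of
$U$ are i.i.d., so the left-hand side of~\eqref{eq:cert} has mean $\var_wS$. The reward is
therefore at least
\[
\E_wS+\frac\eta2\bigl(\var_wS-\E_wG\bigr)
\ge\frac1\eta\ln\E_w\,e^{\eta S-\eta^2G/2}-C_1\eta^2~.
\]
The inequality is Taylor's formula for $z\mapsto\ln\E_we^{zS-z^2G/2}$, whose third derivative
on $[0,1]$ is bounded in terms of $L$ and $\|G\|_\infty$. The logarithms telescope over the
blocks. Keeping only the term of action $k$, we find that the total reward is at least
\[
X_{k,n}-\frac{\ln N}\eta-\frac\eta2\sum_\ell G(y_{k,\ell})-C_1\eta^2n-2L~.
\]

Our forecaster is the uniform average of these $L$ forecasters. Each window of $L$
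consecutive rounds is a block for exactly one offset, and $P_{k,n}$ counts only $L-1$ further
windows. The average of $\sum_\ell G(y_{k,\ell})$ over the offsets is thus at most
\[
\frac nL\int G\,dP^L_{k,n}+\|G\|_\infty\le n\sigma^2+\|G\|_\infty~.
\]
Substituting the value of $\eta$ concludes the proof.
\end{proof}

\subsection{Unknown statistics}

Countably many certificates suffice, and the price of choosing among them does not grow
with $N$.

\begin{theorem}\label{th:upper}
There is a forecaster, given only $n$ and $N$, with the following property. For every
continuous $b:\cS\to\R$ such that $b>\sqrt v$ everywhere, there is a constant $C_b$ such that,
for all $n\ge1$, $N\ge2$, all payoffs in $[0,1]$ and all actions $k$,
\[
\hX_n\ge X_{k,n}-b(P_{k,n})\sqrt{2n\ln N}-C_b\bigl(\sqrt n+\ln N\bigr)~.
\]
\end{theorem}

\begin{proof}
For each rational $\sigma>0$, Lemma~\ref{lm:dual} writes $\{v<\sigma^2\}$ as the union of the
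open sets covered by certificates of level $\sigma$. Since $\cS$ has a countable base,
countably many of these sets have the same union. List the certificates obtained in this way
for all rational $\sigma$. Let $\sigma_j$ be the level of the $j$-th one, and $O_j$ the set it
covers.

Run the corresponding forecasters of Lemma~\ref{lm:block}, and combine them by exponential
weights with initial weights $2^{-j}$ and learning rate $1/\sqrt n$. By the standard analysis
\citep[Section 2.2]{CBL06}, the combination earns at most $(j\ln2+1/8)\sqrt n$ less than the
$j$-th forecaster. This construction does not involve $b$.

Now let $b>\sqrt v$ be continuous. For each $P$, there is a rational number strictly between
$\sqrt{v(P)}$ and $b(P)$. Hence the open sets $O_j\cap\{b>\sigma_j\}$ cover $\cS$, and by
compactness finitely many of them do. Apply Lemma~\ref{lm:block} to one of these that
contains $P_{k,n}$, and take for $C_b$ the largest of the finitely many constants involved.
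\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{th:lower}
Let $P\in\cS$, let $O$ be a neighborhood of $P$, and let $0<\sigma<\sqrt{v(P)}$. There is a
constant $A$ such that the following holds whenever $N\ge A$ and $n\ge A\ln N$. For every
forecaster there are payoffs in $[0,1]$ such that $P_{k,n}\in O$ for all $k$ and
\[
\hX_n\le\max_kX_{k,n}-\sigma\sqrt{2n\ln N}~.
\]
\end{theorem}

The proof is given in the Appendix. Together, the two theorems identify the smallest bound.

\begin{corollary}
The function $\sqrt v$ is the pointwise infimum of the continuous functions $b\ge0$ for which
some forecaster and some constant $C$ satisfy~\eqref{eq:form} for all $n$, $N$, $k$ and all
payoffs in $[0,1]$.
\end{corollary}

\begin{proof}
A bounded upper semicontinuous function on a metric space is the infimum of the continuous
functions lying strictly above it. Theorem~\ref{th:upper} applies to all of these.
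Conversely, suppose that $b(P)<\sigma'<\sigma<\sqrt{v(P)}$. Theorem~\ref{th:lower} with
$O=\{b<\sigma'\}$ contradicts~\eqref{eq:form} once $N$ and $n/\ln N$ are large.
\end{proof}

\subsection{Computing the idiosyncratic variance}

The \emph{prediction error} of $P$ is
$e(P)=\inf\E_P\bigl(U_{m+1}-g(U_1,\ldots,U_m)\bigr)^2$, the infimum being over all $m$ and all
bounded measurable $g$. It is at most the variance of $U_1$.

\begin{proposition}\label{pr:v}
Let $(U_t)$ have law $P\in\cS$.
\begin{enumerate}
\item[(a)] $v(P)\le e(P)$.
\item[(b)] $v(P)\le\frac1L\var\bigl(\sum_{t\le L}\varepsilon_tU_t\bigr)$ for every $L$ and all
signs $\varepsilon_t=\pm1$.
\item[(c)] If the $U_t$ are conditionally independent given a random element $Z$, and
$\E\var(U_t\mid Z)=\sigma^2$ for all $t$, then $v(P)\ge\sigma^2$.
\item[(d)] $\frac12\inf_Lv_{2,L}(P)\le v(P)\le\inf_Lv_{2,L}(P)$.
\end{enumerate}
\end{proposition}

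\begin{proof}
Consider a fair array with rows of law $P^L$, and a bounded function $Y$ of a row. The sample
mean minimizes the sum of squared deviations, so
\[
\E\,\svar\bigl(Y(U^1),\ldots,Y(U^r)\bigr)\le\frac r{r-1}\var_PY~.
\]
For $Y=U_t-g(U_{t-m},\ldots,U_{t-1})$ with $t>m$, fairness shows that the left-hand side is at
least $\E\,\svar(U^1_t,\ldots,U^r_t)$. Averaging over $t$ and letting $r,L\to\infty$
gives~(a). For $Y=\sum_t\varepsilon_tU_t$, the left-hand side equals~\eqref{eq:orth}, which
gives~(b).

For~(c), take rows that are conditionally i.i.d.\ given $Z$. This array is fair, even
conditionally on $Z$. For~(d), draw $r$ rows with replacement from a fair array with two rows.
The result is fair, which shows that $v_{r,L}\ge v_{2,L}/2$.
\end{proof}

For an i.i.d.\ law, (a) and (c) show that $v$ is the variance, as anticipated by
\citet{CMS07}. The picture changes as soon as there is dependence.

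\begin{example}[Markov payoffs]
Let $P$ be the stationary chain on $\{0,1\}$ that changes state with probability
$p\in(0,1/2]$. Its variance is $1/4$ and its prediction error is $p(1-p)$, whereas
\[
v(P)=\frac{p}{4(1-p)}~.
\]
To see this, let $\rho=1-2p$, so that the correlation at lag $j$ is $\rho^j$. Part~(b) with
alternating signs and $L\to\infty$ gives $v\le\frac14\frac{1-\rho}{1+\rho}$.

For the converse, extend the chain to half-integer times, with correlation $\sqrt\rho$ per
half step. Let $Z$ be its values at the added times. Given $Z$, the $U_t$ are independent. The
conditional mean of $2U_t-1$ is $0$ if its two neighbors differ. It is
$\pm2\sqrt\rho/(1+\rho)$ if they agree, which has probability $(1+\rho)/2$. Part~(c) gives
$v\ge\frac14\bigl(1-\frac{2\rho}{1+\rho}\bigr)=\frac14\frac{1-\rho}{1+\rho}$.
\end{example}

\begin{example}[Surprises that cause no regret]\label{ex:code}
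Consider the binary words
\[
(a,\;b,\;c,\;a\oplus b,\;b\oplus c,\;a\oplus b\oplus c)~,
\]
where $\oplus$ is addition modulo $2$. Call the first three positions \emph{free} and the last
three \emph{checks}. Let $P$ be the law of a concatenation of independent uniform words,
started at a uniform phase. The payoffs are pairwise independent fair bits, so second moments
do not distinguish them from coin tosses. Half of them are free, so $e(P)\ge1/8$.
Nevertheless, $v(P)=0$.

We first show that if two concatenations of words agree at every round that is a check for at
least one of them, then they agree everywhere. Number the rounds so that one has a word on
rounds $1,\ldots,6$ and the other has a word on rounds $1+d,\ldots,6+d$. By symmetry we may
take $0\le d\le3$. Among rounds $1,\ldots,6$, only $1+d,\ldots,3$ are in doubt. Both sequences
satisfy
\[
x_3=x_4\oplus x_6\ \text{ if }d\le2~,\qquad
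x_2=x_3\oplus x_5\ \text{ if }d\le1~,\qquad
x_1=x_2\oplus x_4\ \text{ if }d=0~.
\]
So agreement at any round in doubt follows from agreement at the checks among the next five.

Now take a fair array with two rows of law $P^L$. Let $T$ be the first round $t\ge6$ at which
each row is compatible with only one phase, or $L$ if there is no such round. In each period, a
wrong phase mistakes some free bit for a check, and that check fails with conditional
probability $1/2$. Hence $\E T$ is bounded uniformly in $L$. After $T$, the value of a row at
one of its checks is determined by the past. As this value is $0$ or $1$, fairness forces the
other row to take it too. The rows therefore agree for $T<t\le L-5$, and $v_{2,L}(P)=O(1/L)$.
\end{example}

\begin{example}[Why the number of actions must grow]
Let $\xi_0,\xi_1,\ldots$ be independent fair bits, and let
\[
x_{1,t}=(\xi_{t-1}+\xi_t)/2~,\qquad x_{2,t}=(\xi_{t-1}+1-\xi_t)/2~.
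\]
Both processes have $v=0$ by part~(b), with alternating signs for the first and constant signs
for the second. The two empirical laws lie in any fixed neighborhoods of their limits, except
with exponentially small probability. Yet $x_{1,t}-x_{2,t}=\xi_t-1/2$. With these two actions,
every forecaster therefore has expected regret $\frac12\E\bigl|\sum_t(\xi_t-1/2)\bigr|$, which
is of order $\sqrt n$. So the term $C_b\sqrt n$, absent from Lemma~\ref{lm:block}, cannot be
removed from Theorem~\ref{th:upper}.
\end{example}

\section{Improvements for small costs}\label{s:small}

When $v=0$, Theorem~\ref{th:upper} says only that the regret is $o(\sqrt{n\ln N})$. We now
show that much more is true in the finite-state case. As Proposition~\ref{pr:v}(d) suggests,
pairs of sequences are enough to decide the matter.

In this section all payoffs lie in a finite set $\cX\subset[0,1]$. An \emph{automaton} has a
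finite set of states $\cQ$, a transition map $\tau:\cQ\times\cX\to\cQ$, and a cost function
$f:\cQ\times\cX\to[0,1]$. The cost of action $k$ is
\[
F_{k,n}=\min_{s_0\in\cQ}\;\sum_{t=1}^nf(s_{t-1},x_{k,t})~,
\qquad\text{where }s_t=\tau(s_{t-1},x_{k,t})~.
\]
Up to boundary terms, this includes sums of payoffs or of their squares, path lengths, errors
of finite-memory predictors, and counts of forbidden patterns.

A \emph{free fair pair} is a random quadruple $(s,s',x,x')\in\cQ^2\times\cX^2$ such that
\begin{enumerate}
\item[(i)] $(\tau(s,x),\tau(s',x'))$ has the same law as $(s,s')$;
\item[(ii)] $\E[x-x'\mid s,s']=0$;
\item[(iii)] $\E[f(s,x)+f(s',x')]=0$.
\end{enumerate}
It is \emph{nontrivial} if $\E(x-x')^2>0$. These conditions are linear in the law of the
quadruple. The existence of a nontrivial pair is thus decided by a linear program with
$|\cQ|^2|\cX|^2$ variables.

The dual variables of this program play the role of a certificate. The next lemma, proved in
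the Appendix, turns them into a forecaster.

\begin{lemma}\label{lm:lift}
Let $B\ge1$. Suppose that a symmetric $W:\cQ^2\to[0,B]$ and an antisymmetric
$\theta:\cQ^2\to[-B,B]$ satisfy, for all $s,s',x,x'$,
\begin{equation}\label{eq:storage}
W\bigl(\tau(s,x),\tau(s',x')\bigr)\ge W(s,s')+\theta(s,s')(x-x')+(x-x')^2
-B\bigl(f(s,x)+f(s',x')\bigr)~.
\end{equation}
Let $\eta_j=2^{-j}/(100B)$. For every $J\ge0$ there is a forecaster such that, for all payoffs
in $\cX$, all $n$, all $k$ and all integers $0\le j\le J$,
\[
\hX_n\ge X_{k,n}-8B\eta_jF_{k,n}-\frac1{\eta_j}\ln\frac{2^{j+2}N|\cQ|}{\eta_j}-1~.
\]
\end{lemma}

\begin{theorem}\label{th:dichotomy}
Fix a finite set $\cX\subset[0,1]$ and an automaton. The constants $C,c>0$ below depend only
on them.
\begin{enumerate}
\item[(a)] If there is no nontrivial free fair pair, then for all $n\ge1$ and $N\ge2$ some
forecaster satisfies, for all payoffs in $\cX$ and all $k$,
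\[
\hX_n\ge X_{k,n}-C\sqrt{F_{k,n}\Lambda_k}-C\Lambda_k~,
\qquad\text{where }\Lambda_k=\ln\bigl(N(1+F_{k,n})\bigr)~.
\]
\item[(b)] Otherwise, for $N=2$, every $n$ and every forecaster, there are payoffs in $\cX$
with $F_{1,n}=F_{2,n}=0$ and $\hX_n\le\max_kX_{k,n}-c\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Conditions (i)--(iii) are homogeneous linear equations on a nonnegative measure on
$\cQ^2\times\cX^2$. By assumption, $(x-x')^2$ integrates to zero against every solution.
Farkas' lemma provides multipliers $W$, $\theta$ and $\kappa$ such that
\[
(x-x')^2\le W\bigl(\tau(s,x),\tau(s',x')\bigr)-W(s,s')-\theta(s,s')(x-x')
+\kappa\bigl(f(s,x)+f(s',x')\bigr)
\]
for all $s,s',x,x'$. Averaging this with the inequality obtained by exchanging $(s,x)$ and
$(s',x')$ makes $W$ symmetric and $\theta$ antisymmetric. Add a constant to $W$ to make it
nonnegative. Since $f\ge0$, the hypotheses of Lemma~\ref{lm:lift} hold for $B$ large enough.

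Apply the lemma with $J=\log_2(4n)$. For each $j\le J$, the regret to action $k$ is at most a
constant times $2^{-j}F_{k,n}+2^j(\ln N+j)$. Choose the smallest $j\ge0$ such that
$4^j\ge F_{k,n}/\Lambda_k$. Then $2^j\le\max\{1,2\sqrt{F_{k,n}/\Lambda_k}\}$. Since
$F_{k,n}\le n$ and $\Lambda_k\ge\ln2$, we have $j\le J$ and $j=O(\Lambda_k)$, and the bound
follows.

(b) Draw the two initial states from the law of $(s,s')$ in a nontrivial pair. In each round,
draw the two payoffs from the conditional law of $(x,x')$ given the current states, and update
the states. By (i) and (iii), both actions have cost zero. By (ii),
$D_n=X_{1,n}-X_{2,n}$ is a martingale, and every forecaster has expected regret $\E|D_n|/2$.
We have $\E D_n^2=n\,\E(x-x')^2$, and Azuma's inequality gives $\E D_n^4\le16n^2$. By
H\"older's inequality, $\E|D_n|\ge(\E D_n^2)^{3/2}/(\E D_n^4)^{1/2}$, which is at least a
positive constant times $\sqrt n$.
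\end{proof}

Return to Example~\ref{ex:code}. Let the automaton store the part of the current word read so
far, and charge $1$ for each failed check. The two sequences generated by a free fair pair
agree at the checks of either one, so they agree everywhere. We are thus in case~(a). For
binary payoffs, the regret to any action that passes all the checks can be made $O(\ln N)$,
whatever $n$ is and whatever the other actions do. On a typical such action, the variance, the
path length and the error of any predictor based on its past all grow linearly in $n$.

\section{Discussion and open problems}

The variance is the right measure of an action's difficulty only if the order of its payoffs
is ignored, and it is then the first term in an expansion of the empirical likelihood. Once
the order is used, the right measure for $1\ll\ln N\ll n$ is the idiosyncratic variance. The
prediction error overstates it, because it counts surprises that a fair adversary would have
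to give to all the actions.

The forecaster \texttt{prod-EL} is explicit, and the forecaster of Lemma~\ref{lm:lift} is
explicit once a linear program has been solved. The forecaster of Theorem~\ref{th:upper} is
not practical, and we have no estimate of $C_b$. All three need to know the payoff range,
unlike the most adaptive forecasters of \citet{CMS07}.

The following questions remain.
\begin{itemize}
\item[--] Find a formula for $v$, or a convergence rate for $v_{r,L}$, for general finite
Markov chains.
\item[--] Determine the optimal order-dependent bound when $\ln N$ is proportional to $n$.
Theorems~\ref{th:EL} and~\ref{th:ELlower} settle only the order-free case.
\item[--] Extend Theorem~\ref{th:dichotomy} to real payoffs, where the dual variables need not
be bounded and intermediate rates may occur.
\end{itemize}

\appendix

\section*{Appendix: Proof of Theorem~\ref{th:lower}}

We use Kolmogorov's converse exponential inequality \citep[Lemma 8.1]{LT91}. For each
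$\gamma>0$ there are $a_\gamma,c_\gamma>0$ with the following property. Let $Y$ be a sum of
independent centered variables, each bounded by $L$ in absolute value, and let
$\Sigma^2=\var Y$. If $u\ge a_\gamma\Sigma$ and $uL\le c_\gamma\Sigma^2$, then
\begin{equation}\label{eq:kolm}
\mathbb P(Y>u)\ge\exp\Bigl(-(1+\gamma)\frac{u^2}{2\Sigma^2}\Bigr)~.
\end{equation}

Write $v=v(P)$. Fix $r\ge3$ and $\gamma\in(0,1)$ such that
$(1-\gamma)^3\sqrt{(1-2/r)v}>\sigma$. There are $\delta\in(0,1)$ and continuous functions
$g_1,\ldots,g_J:[0,1]^m\to[0,1]$ such that $O$ contains every $P'$ with
$\bigl|\int g_j\,dP'-\int g_j\,dP\bigr|<3\delta$ for all $j$. Fix $L\ge m/\delta$. Below, $A$
is taken large in terms of these quantities. This makes $N$, $n$ and $n/\ln N$ large.

\paragraph{The payoffs.}
Form $M=\lfloor n/L\rfloor$ blocks of length $L$, and set all payoffs to zero in the remaining
rounds. For each block, draw an independent fair array attaining $v_{r,L}(P)$. In each block,
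every action independently receives a uniformly random row of the array.

Given all the row assignments and the past columns of the arrays, the $N$ payoffs of a round
have the same conditional mean. Hence $\E\hX_n=\E X_{1,n}$ for every forecaster.

\paragraph{The empirical laws.}
The blocks of a given action are i.i.d.\ with law $P^L$. Consider the average of $g_j$ over the
windows of length $m$ that lie inside a block. By Hoeffding's inequality, it differs from
$\int g_j\,dP$ by less than $\delta$, except with probability $2e^{-2M\delta^2}$. The other
cyclic windows form a fraction at most $m/L+L/n\le2\delta$ of the total. Let $\mathcal E$ be
the event that $P_{k,n}\in O$ for all $k$. Since $N\le e^{n/A}$, for large $A$ we have
\[
\mathbb P(\mathcal E^c)\le2JNe^{-2M\delta^2}\le1/n~.
\]

\paragraph{The regret.}
Condition on the arrays. The totals $X_{1,n},\ldots,X_{N,n}$ are then i.i.d. Let $Y_k$ be
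$X_{k,n}$ minus its conditional mean. The expected regret equals $\E\max_kY_k$, and the
conditional mean of $\max_kY_k$ is always nonnegative.

Each $Y_k$ is a sum of $M$ conditionally independent centered terms bounded by $L$. Its
conditional variance $\Sigma^2$ is the sum over the blocks of
$(1-1/r)\,\svar(S(U^1),\ldots,S(U^r))$. By the law of large numbers, $\Sigma^2/n$ tends in
probability to $(1-1/r)v_{r,L}(P)\ge(1-1/r)v$. For large $A$, we thus have
$\Sigma^2\ge(1-2/r)nv$ with probability at least $1-\gamma$.

On this event and for large $A$, \eqref{eq:kolm} applies with
$u=(1-\gamma)\Sigma\sqrt{2\ln N}$. It shows that each $Y_k$ exceeds $u$ with conditional
probability at least $N^{\gamma-1}$. The negative part of $\max_kY_k$ is at most $|Y_1|$. So the
conditional mean of $\max_kY_k$ is at least
\[
u\bigl(1-e^{-N^\gamma}\bigr)-\Sigma\ge(1-\gamma)^2\,\Sigma\sqrt{2\ln N}~.
\]
For large $A$, the expected regret is therefore at least
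\[
(1-\gamma)^3\sqrt{(1-2/r)v}\,\sqrt{2n\ln N}\ge\sigma\sqrt{2n\ln N}+1~.
\]
The regret never exceeds $n$, so $\mathcal E^c$ contributes at most $1$ to this expectation.
Hence some outcome in $\mathcal E$ has regret at least $\sigma\sqrt{2n\ln N}$.\qed

\section*{Appendix: Proof of Lemma~\ref{lm:lift}}

We use exponential weights with several learning rates and an implicit normalization, as in
\citet{BDHN19} and \citet{CLW21}. The new element is a pairwise term subtracted from the
potential.

\paragraph{The potential.}
A \emph{copy} is a triple $a=(k,s_0,j)$, where $k$ is an action, $s_0\in\cQ$ and $0\le j\le J$.
It receives the payoffs of action $k$ and runs the automaton from $s_0$. Its learning rate is
$\eta_a=\eta_j$, and its initial weight is $\beta_a=2^{-j-1}/(N|\cQ|)$, so that
$\sum_a\beta_a\le1$. Let $X_a$, $F_a$ and $s_a$ be its cumulative payoff, cumulative cost and
state after round $t$. Write $W_{ab}=W(s_a,s_b)$ and $\theta_{ab}=\theta(s_a,s_b)$. For
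$\lambda\in\R$, define
\[
w_a=\beta_a\exp\bigl(\eta_a(X_a-\lambda)-8B\eta_a^2F_a\bigr)~,\qquad
q_a=\eta_a^2w_a~,\qquad Z=\sum_aq_a~,
\]
\[
\Gamma=\frac1Z\sum_{a,b}q_aq_bW_{ab}~,\qquad\Phi_t(\lambda)=\lambda+\sum_aw_a-\Gamma~.
\]
Since $0\le\Gamma\le BZ\le\frac12\sum_aw_a$, we have
\begin{equation}\label{eq:sandwich}
\lambda+\frac12\sum_aw_a\le\Phi_t(\lambda)\le\lambda+\sum_aw_a~.
\end{equation}
In particular, the smooth function $\Phi_t$ attains its minimum.

\paragraph{The forecaster.}
Evaluate the quantities above at a minimizer $\lambda$ of $\Phi_t$. Let $\E$ denote
expectation over independent copies $a$ and $b$ with law $q/Z$. Put
\[
\overline W=\E W_{ab}~,\qquad R_a=2\,\E[W_{ab}\mid a]-\overline W~,\qquad
\bar\theta_a=\E[\theta_{ab}\mid a]~,\qquad\omega_a=w_a-q_aR_a~.
\]
As $\partial\Gamma/\partial q_a=R_a$, the condition $\Phi_t'(\lambda)=0$ reads
$\sum_a\eta_a\omega_a=1$. As $|R_a|\le2B$, we have $\omega_a\ge\frac34w_a$. In round $t+1$, the
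forecaster gives copy $a$ the probability
\[
p_a=\eta_a\omega_a-2q_a\bar\theta_a~.
\]
These numbers sum to $1$ because $\theta$ is antisymmetric. They are nonnegative because
$2B\eta_a\le3/4$. Each action receives the total probability of its copies.

\paragraph{One round.}
Let $x_a$ and $f_a$ be the payoff and the cost of copy $a$ in round $t+1$. Set
\[
\bar x=\E x_a~,\qquad V=\E(x_a-\bar x)^2~,\qquad\varphi=\E f_a~,\qquad H=V+\varphi~.
\]
We claim that
\begin{equation}\label{eq:step}
\Phi_{t+1}(\lambda+\bar x)\le\Phi_t(\lambda)+\hx_{t+1}~.
\end{equation}

Primes denote quantities after round $t+1$, evaluated at $\lambda+\bar x$. We have
$w_a'=w_ae^{z_a}$, where
\[
z_a=\eta_a\bigl(x_a-\bar x-8B\eta_af_a\bigr)~.
\]
Since $8B\eta_a\le0.08$, we have $|z_a|\le0.02$ and
$z_a^2\le\eta_a^2\bigl((x_a-\bar x)^2+f_a\bigr)$. Thus $\E z_a^2\le\eta_0^2H$, and the
inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
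\begin{equation}\label{eq:weights}
\sum_aw_a'\le\sum_aw_a+\sum_aw_az_a+ZH~.
\end{equation}

The same inequality gives $\ln\E e^{z_a}\le\E z_a+\E z_a^2$. Let
$D=z_a+z_b-\E z_a-\E z_a^2$. Then $|D|\le1/4$ and $(\E D^2)^{1/2}\le4\eta_0\sqrt H$. As $W$ is
nonnegative,
\[
\frac{\Gamma'}Z=\frac{\E\bigl[e^{z_a+z_b}W_{ab}'\bigr]}{\E e^{z_a}}
\ge\E\bigl[(1+D)W_{ab}'\bigr]~.
\]
We bound $W'_{ab}$ from below by~\eqref{eq:storage} and treat its four terms in turn. Using
$\E(x_a-x_b)^2=2V$, and the Cauchy--Schwarz inequality in the second line,
\begin{align*}
\E\bigl[(1+D)W_{ab}\bigr]&\ge\overline W+\E[z_aR_a]-B\eta_0^2H~,\\
\E\bigl[(1+D)\theta_{ab}(x_a-x_b)\bigr]&\ge2\,\E[\bar\theta_ax_a]-6B\eta_0H~,\\
\E\bigl[(1+D)(x_a-x_b)^2\bigr]&\ge\tfrac32V~,\\
\E\bigl[(1+D)B(f_a+f_b)\bigr]&\le3B\varphi~.
\end{align*}
Note that $\Gamma=Z\overline W$ and $B\eta_0^2+6B\eta_0\le1/2$. Combining these bounds
with~\eqref{eq:weights} yields
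\[
\Phi_{t+1}(\lambda+\bar x)-\Phi_t(\lambda)\le\bar x+\sum_a\omega_az_a
-2\sum_aq_a\bar\theta_ax_a+Z\Bigl(\frac32H-\frac32V+3B\varphi\Bigr)~.
\]
From $\sum_a\eta_a\omega_a=1$ and $\omega_a\ge\frac34w_a$ we get
\[
\sum_a\omega_az_a\le\sum_a\eta_a\omega_ax_a-\bar x-6BZ\varphi~.
\]
The increment is therefore at most $\sum_ap_ax_a+Z\varphi\,(3/2-3B)$. As $B\ge1$, this
proves~\eqref{eq:step}.

\paragraph{Conclusion.}
By~\eqref{eq:step} and~\eqref{eq:sandwich},
$\min_\lambda\Phi_n(\lambda)\le\Phi_0(0)+\hX_n\le1+\hX_n$. On the other hand, for each
copy $a$,
\[
\min_\lambda\Phi_n(\lambda)\ge\min_\lambda\Bigl(\lambda+\frac{w_a}2\Bigr)
=X_a-8B\eta_aF_a+\frac1{\eta_a}\Bigl(1+\ln\frac{\eta_a\beta_a}2\Bigr)~.
\]
Take the copy of action $k$ with rate $\eta_j$ whose initial state attains $F_{k,n}$.\qed

\end{document}
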